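\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\ind}{\mathrel{\perp\!\!\!\perp}}
\newcommand{\pr}{\textnormal{pr}}
\newcommand{\dmu}{\,\mathrm{d}\mu}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cP}{\mathcal{P}}
\allowdisplaybreaks

\begin{document}

\title{\bf Measurement errors in the ordinal instrumental variable model:
identification at interior thresholds with two continuous instruments}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A misclassified binary treatment generally leaves the complier average causal effect
only partially identified. We show that for an ordinal treatment this failure can be
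confined to the lowest and highest thresholds. We assume at least four treatment
levels, monotonicity at each threshold, smoothness, two continuous instruments that
move the thresholds in different directions, and a rank condition on the confounding
of a continuous outcome. The treatment is reported once. The distribution of the report
is unknown and may depend on the outcome, but it has full rank and a mean that increases
with the true level. We then identify the number of levels, the error distribution at
every interior level, and the complier effect at every interior threshold. Under a
further condition on the first stage, a report with four categories can suffice for any
number of levels. At the two outer thresholds we identify the signs of the effects, and
we derive sharp bounds when the errors are non-differential and of full rank. For such
errors, the results extend generically to binary outcomes, whereas under positivity
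conditions identification fails with a single monotone instrument.

\medskip
\noindent{\bf Keywords:} Complier average causal effect; Differential measurement error;
Misclassification; Ordered choice; Sharp bound; Web geometry
\end{abstract}

\section{Introduction}

An instrumental variable deals with unmeasured confounding, but it does not in general
remove the bias caused by a misreported discrete treatment. With binary variables,
\citet{jiang2020} show that non-differential misclassification of the treatment divides
the complier average causal effect of \citet{angrist1996} by an unknown factor, and they
find the sharp range of this factor. \citet{ura2018} and \citet{ban2026} give bounds that
allow for differential errors. Point identification has required something more, such as
an unconfounded treatment \citep{mahajan2006,hu2008}, repeated measurements
\citep{battistin2014}, an auxiliary variable with its own exclusion restrictions
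\citep{yanagi2019,kasahara2022}, a homogeneous effect with restrictions on higher moments
\citep{ditraglia2019}, or a parametric model \citep{nguimkeu2019}. \citet{yanagi2019}
names differential errors and multi-valued treatments as open problems for complier effects.

We study these two problems together, for an ordinal treatment such as schooling or dose.
This setting looks much harder than the binary one. With $J+1$ levels, a square
misclassification matrix has $J(J+1)$ free entries instead of two, and each is an unknown
function if the errors depend on the outcome. We show that two continuous instruments can
determine all but two of them, whatever the value of $J$.

Our main result, Theorem~\ref{thm:main}, concerns smooth models with $J\geq3$ and
monotonicity at each threshold. The instruments must move the thresholds in different
directions, the mean of the report must increase with the true level, and the outcome and
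the report must satisfy rank conditions. The complier effects at all interior thresholds
are then point identified, as are the signs of the two outer effects. The result uses no
validation sample, second measurement, effect homogeneity or large support of the
instruments. Theorems~\ref{thm:bounds}--\ref{thm:one} concern non-differential errors of
full rank. Theorem~\ref{thm:bounds} shows that the identified set of the misclassification
matrix is exactly a rectangle in two parameters, as it is in the binary model.
Theorem~\ref{thm:binary} extends the results to binary outcomes, outside a null set of
outcome regressions. Theorem~\ref{thm:one} shows that, under positivity conditions, one
monotone instrument leaves all $J(J+1)$ parameters free.

For a correctly measured treatment, \citet{heckman2006} and \citet{lee2018} identify
threshold-specific effects by differentiating with respect to the propensity scores. Here
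the propensity scores, and even their number, are unknown. Our tool is a classical bound of
\citet{bol1932} on the additive relations among functions of several indices; see
\citet{pereira2015}. For linear indices, it is related to the uniqueness theory of
projection pursuit \citep{diaconis1984}.

\section{Notation and assumptions for the ordinal instrumental variable model}
\label{sec:notation}

Let the instrument $Z$ take values in a connected open set $\Omega\subset\mathbb{R}^m$,
with positive probability on every nonempty open subset. Let $D\in\{0,\ldots,J\}$ be the
treatment, with potential values $D_z$. Let $Y$ be the outcome, with potential values
$Y_0,\ldots,Y_J$ that have finite means. We observe $(Z,D',Y)$, where
$D'\in\{0,\ldots,K\}$ is a report of $D$. Everything can be read conditionally on
covariates. Smooth means infinitely differentiable.

\begin{assumption}\label{asm:iv}
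There are variables $V_1,\ldots,V_J$, each uniform on $(0,1)$, and smooth functions
$p_j:\Omega\to(0,1)$ with nowhere vanishing gradients, such that
(a) $Z\ind(Y_0,\ldots,Y_J,V_1,\ldots,V_J)$;
(b) $D_z\geq j$ if and only if $V_j\leq p_j(z)$;
(c) $D=D_Z$ and $Y=Y_D$;
(d) given $V_j=v$, the variables $Y_j$ and $Y_{j-1}$ have densities $g_j^+(y\mid v)$ and
$g_j^-(y\mid v)$ with respect to a fixed $\sigma$-finite measure $\mu$, and these are
smooth in $v$ on the interval $I_j=p_j(\Omega)$.
\end{assumption}

Assumption~\ref{asm:iv}(b) is the latent index form of monotonicity \citep{vytlacil2002},
imposed on each indicator $1(D\geq j)$. The usual ordered choice model has
$V_1=\cdots=V_J$, which we do not require. We call $j=2,\ldots,J-1$ the interior
thresholds, and $j=1$ and $J$ the outer thresholds.

For $z,z'\in\Omega$, let $\pi_j=p_j(z')-p_j(z)$. If $\pi_j>0$, the compliers at threshold
$j$ are the units with $D_z<j\leq D_{z'}$. Their proportion is $\pi_j$, and their average
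effect is
\[
\tau_j=E(Y_j-Y_{j-1}\mid D_z<j\leq D_{z'}).
\]
If $\pi_j<0$, we exchange $z$ and $z'$ in the definition of the compliers, and if
$\pi_j=0$, we set $\pi_j\tau_j=0$. Then
$E(Y\mid Z=z')-E(Y\mid Z=z)=\sum_j\pi_j\tau_j$, as in \citet{angrist1995}.

\begin{assumption}\label{asm:error}
(a) $D'\ind Z\mid(D,Y)$; (b) $E(D'\mid D=d,Y=y)$ is strictly increasing in $d$.
\end{assumption}

Let $M_d(y)$ be the probability vector with entries $\pr(D'=k\mid D=d,Y=y)$. The error is
non-differential if no $M_d$ depends on $y$. It has full rank if the matrix
$M(y)=(M_0(y),\ldots,M_J(y))$ has linearly independent columns. For binary $D$ and $D'$,
Assumption~\ref{asm:error}(b) says that sensitivity and specificity sum to more than one.

A model is any specification that satisfies Assumptions~\ref{asm:iv} and~\ref{asm:error}.
Two models are equivalent if they give the same distribution of $(Z,D',Y)$. We mark the
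components of a model equivalent to the true one with a tilde. Statements involving $y$
hold for $\mu$-almost every $y$.

Let $G_j^\pm(y,v)=\int_0^v g_j^\pm(y\mid w)\,\mathrm{d}w$, and let $\rho_d$ be the density
of $Y_d$. The joint density $q_d(y\mid z)$ of $Y=y$ and $D=d$ given $Z=z$ is
\begin{equation}\label{eq:q}
q_0=\rho_0-G_1^-(y,p_1),\qquad
q_d=G_d^+(y,p_d)-G_{d+1}^-(y,p_{d+1}),\qquad
q_J=G_J^+(y,p_J),
\end{equation}
where $0<d<J$ and $p_j=p_j(z)$. The observed density of $(Y,D')$ given $Z=z$, written as a
vector indexed by the value of $D'$, is therefore
\begin{equation}\label{eq:f}
f(y\mid z)=\sum_{d=0}^J M_d(y)q_d(y\mid z)
=M_0(y)\rho_0(y)+\sum_{j=1}^J F_j\{y,p_j(z)\},
\end{equation}
where $F_j(y,v)=M_j(y)G_j^+(y,v)-M_{j-1}(y)G_j^-(y,v)$.

\section{Outcome-dependent measurement errors}\label{sec:main}

We impose the next two assumptions on the true model only. Two vectors are non-parallel if
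they are linearly independent.

\begin{assumption}\label{asm:rank}
(a) The gradients $\nabla p_1,\ldots,\nabla p_J$ are pairwise non-parallel on a dense
subset of $\Omega$.
(b) For every $j$, every $n$ and $\mu^n$-almost every $(y_1,\ldots,y_n)$, the $2n$
functions $g_j^+(y_i\mid\cdot)$ and $g_j^-(y_i\mid\cdot)$ are linearly independent on every
open subinterval of $I_j$.
(c) Any four of $M_0(y),\ldots,M_J(y)$ are linearly independent.
\end{assumption}

Assumption~\ref{asm:rank}(a) needs only $m=2$, however large $J$ is. It holds if one
instrument shifts the location of a latent dose and the other shifts its scale.
Assumption~\ref{asm:rank}(b) requires a continuous outcome, confounding, and some effect of
the treatment at each threshold. These three features suffice in the normal selection model
of \S\ref{sec:examples}.

\begin{assumption}\label{asm:unique}
At least one of the following holds:
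(a) the error has full rank;
(b) whenever $h_1,\ldots,h_J$ are smooth and $\sum_j h_j(p_j)$ is constant on a ball in
$\Omega$, every $h_j(p_j)$ is constant on that ball.
\end{assumption}

Assumption~\ref{asm:unique}(a) is standard for misclassified regressors \citep{hu2008}.
Assumption~\ref{asm:unique}(b) allows the report to have fewer categories than the
treatment. Example~\ref{eg:four} satisfies it with $m=2$ and any $J$.

\begin{theorem}\label{thm:main}
Suppose that the true model has $J\geq3$ and satisfies
Assumptions~\ref{asm:iv}--\ref{asm:rank}. Every equivalent model has $\tilde J\geq J$, with
equality if it also satisfies Assumption~\ref{asm:rank}. Among all equivalent models with
$\tilde J=J$, the following hold.
\begin{itemize}
\item[(a)] The vectors $M_1(y),\ldots,M_{J-1}(y)$ are identified. The vectors
$M_0(y)-M_1(y)$ and $M_J(y)-M_{J-1}(y)$ are identified up to positive factors that may
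depend on $y$.
\item[(b)] Suppose further that Assumption~\ref{asm:unique} holds, and let
$z,z'\in\Omega$. At each interior threshold, $\pi_j$ is identified; if it is nonzero, so are
$\tau_j$ and the marginal distributions of $Y_j$ and $Y_{j-1}$ among the compliers. At each
outer threshold, $\pi_j\tau_j$ and the sign of $\pi_j$ are identified, and hence so is the
sign of $\tau_j$ when $\pi_j\neq0$.
\end{itemize}
\end{theorem}

The reason is geometric. The $j$th term of \eqref{eq:f} is constant on the level sets of
$p_j$, and it takes values in the plane spanned by $M_{j-1}(y)$ and $M_j(y)$. Terms with
other level sets can imitate only a finite-dimensional family of such functions, and
Assumption~\ref{asm:rank}(b) takes the true term outside that family. The data therefore
determine the plane, or equivalently the line through $M_{j-1}(y)$ and $M_j(y)$ in the
probability simplex. An interior column lies on two of these lines, so it is their
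intersection. The columns $M_0(y)$ and $M_J(y)$ lie on one line each and may slide along it.

In the binary model both columns are outer columns. In this sense, the unidentified
sensitivity and specificity of \citet{jiang2020} belong to the ends of the treatment scale,
and further levels add no unidentified error parameters.

If $p_j$ ranges over all of $(0,1)$ at an interior threshold, then letting $\pi_j\to1$ in
Theorem~\ref{thm:main}(b) also identifies the population effect $E(Y_j-Y_{j-1})$.

\section{Bounds on $\tau_1$ and $\tau_J$ with non-differential measurement errors}
\label{sec:bounds}

Suppose now that the error is non-differential and of full rank. We determine exactly how
far the outer columns can slide.

Let $M_0^*$ be the last probability vector on the ray from $M_1$ through $M_0$, and let
$M_J^*$ be the last one on the ray from $M_{J-1}$ through $M_J$.
Theorem~\ref{thm:main}(a) identifies both. For some $r_1,r_J\in(0,1]$,
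\[
M_0=r_1M_0^*+(1-r_1)M_1,\qquad M_J=r_JM_J^*+(1-r_J)M_{J-1}.
\]
Let $q_0^*,\ldots,q_J^*$ be the coordinates of $f(y\mid z)$ in the basis
$(M_0^*,M_1,\ldots,M_{J-1},M_J^*)$. They are identified, and so are
\[
\pi_1^*=\int\{q_0^*(y\mid z)-q_0^*(y\mid z')\}\dmu,\qquad
\pi_J^*=\int\{q_J^*(y\mid z')-q_J^*(y\mid z)\}\dmu .
\]
By Theorem~\ref{thm:main}(b), $\tau_j^*=\pi_j\tau_j/\pi_j^*$ is identified for $j=1,J$
whenever $\pi_j^*\neq0$.

Let $\partial$ denote the derivative in $z$ along a direction in which $\int q_0^*\dmu$ has
derivative $-1$ and $\int(q_0^*+q_1^*)\dmu$ has derivative $0$. Such a direction exists
wherever $\nabla p_1$ and $\nabla p_2$ are non-parallel. Define
\[
L_1=\sup_{q_0^*>0}\frac{q_0^*}{q_0^*+q_1^*},\qquad
U_1=\min\left\{1,\ \inf_{\partial(q_0^*+q_1^*)<0}
\frac{\partial q_0^*}{\partial(q_0^*+q_1^*)}\right\}.
\]
The extrema are over $(y,z)$ and are essential in $y$. Define $L_J$ and $U_J$ in the same
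way, replacing $(q_0^*,q_1^*)$ by $(q_J^*,q_{J-1}^*)$ throughout, including in the
definition of $\partial$.

\begin{theorem}\label{thm:bounds}
Suppose that the true model has $J\geq3$, satisfies
Assumptions~\ref{asm:iv}--\ref{asm:rank}, and has a non-differential error of full rank.
Among equivalent non-differential models with $\tilde J=J$, the set of possible values of
$(r_1,r_J)$ is exactly $[L_1,U_1]\times[L_J,U_J]$. For $j=1,J$ we have
$\pi_j=\pi_j^*/r_j$ and, if $\pi_j^*\neq0$, $\tau_j=r_j\tau_j^*$. Thus, if
$\tau_j^*\geq0$, the sharp bounds are
\[
L_j\tau_j^*\leq\tau_j\leq U_j\tau_j^*\qquad(j=1,J).
\]
\end{theorem}

The inequalities reverse if $\tau_j^*<0$. The identity $\tau_j=r_j\tau_j^*$ is the ordinal
counterpart of Theorem~1 of \citet{jiang2020}. As in their work, the bounds express the
non-negativity of latent probabilities. The lower limit comes from the units at the
neighbouring level, and the upper limit comes from the compliers and from $r_j\leq1$.
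Because $L_j>0$, the bounds exclude zero whenever $\tau_j^*\neq0$.

Substituting two corners of the rectangle gives bounds on the average causal response
$\tau=\sum_j\pi_j\tau_j/\sum_j\pi_j$ of \citet{angrist1995}.

\begin{corollary}
In the setting of Theorem~\ref{thm:bounds}, suppose that the $\pi_j$ are non-negative and
not all zero, and that $R=E(Y\mid Z=z')-E(Y\mid Z=z)\geq0$. The sharp bounds on $\tau$ are
\[
\frac{R}{\pi_1^*/L_1+\sum_{j=2}^{J-1}\pi_j+\pi_J^*/L_J}\leq\tau\leq
\frac{R}{\pi_1^*/U_1+\sum_{j=2}^{J-1}\pi_j+\pi_J^*/U_J}.
\]
\end{corollary}

\section{Results for a binary outcome}\label{sec:binary}

A binary outcome cannot satisfy Assumption~\ref{asm:rank}(b). With non-differential errors,
the conclusions nevertheless hold for almost every polynomial perturbation of the outcome
regressions. Let $\mu$ be counting measure on $\{0,1\}$ and let $N=4J^2$. Fix any smooth
functions $m_j^\pm$ on $I_j$, and write
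\begin{equation}\label{eq:poly}
g_j^\pm(1\mid v)=m_j^\pm(v)+\sum_{i=0}^{N-1}\theta_{ji}^\pm v^i\quad(v\in I_j),
\qquad\theta_j=(\theta_j^+,\theta_j^-)\in\mathbb{R}^{2N}.
\end{equation}

\begin{theorem}\label{thm:binary}
Fix $J\geq3$, functions $p_j$ satisfying Assumption~\ref{asm:rank}(a), and the functions
$m_j^\pm$. There are Lebesgue null sets $\Theta_j\subset\mathbb{R}^{2N}$ with the following
property. Suppose that the true model satisfies Assumptions~\ref{asm:iv}
and~\ref{asm:error}, has a non-differential error of full rank, and satisfies
\eqref{eq:poly} with $\theta_j\notin\Theta_j$ for all $j$. Then every equivalent
non-differential model has $\tilde J\geq J$. Among those with $\tilde J=J$, the conclusions
of Theorem~\ref{thm:main}(a), Theorem~\ref{thm:main}(b) and Theorem~\ref{thm:bounds} hold.

The same is true for the effects on a binary report $Y'$ observed in place of $Y$, provided
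that $Y'\ind(Z,D,D')\mid Y$ and $r_Y=\pr(Y'=1\mid Y=1)-\pr(Y'=1\mid Y=0)>0$. These effects
equal $r_Y\tau_j$.
\end{theorem}

The competing models need not have the form \eqref{eq:poly}. If $V_1=\cdots=V_J=V$, the
theorem covers almost every admissible polynomial perturbation of the $J+1$ functions
$\pr(Y_d=1\mid V=v)$. When both $D$ and $Y$ are misclassified, only the attenuation factor
$r_Y$ remains at an interior threshold.

\section{Results with a single instrument}\label{sec:one}

The following theorem shows that Assumption~\ref{asm:rank}(a) cannot be dropped.

\begin{theorem}\label{thm:one}
Suppose that $J\geq2$, $\Omega$ is a bounded interval, and $\mu$ is a non-degenerate
probability measure with bounded support. Let the true model satisfy
Assumptions~\ref{asm:iv} and~\ref{asm:error}, with a non-differential error of full rank
whose matrix $M$ has positive entries. Suppose that all $\mathrm{d}p_j/\mathrm{d}z$,
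$g_j^\pm$ and $q_d$ lie between two positive constants. Then, for every matrix $A$ with unit
column sums that is close enough to the identity, there is an equivalent model with
$\tilde J=J$ and $\tilde M=MA^{-1}$. In particular, no column of $M$ is identified.
Moreover, no $\tau_j$ is identified for any $z\neq z'$.
\end{theorem}

The identified set of $M$ thus contains a family of dimension $J(J+1)$ in
Theorem~\ref{thm:one}, but has dimension at most two in Theorem~\ref{thm:bounds}.

\section{Illustrations}\label{sec:examples}

We give two examples, which are verified in the Supplementary material. In each, the
parametric form describes only the true model and is not known to the analyst.

\begin{example}\label{eg:normal}
Let $D\geq j$ if and only if $Z_1+Z_2\varepsilon\geq\kappa_j$, where $Z_2>0$, $J\geq3$ and
$\kappa_1<\cdots<\kappa_J$. Let $Y_d=\alpha_d+\beta_d\varepsilon+\sigma_de_d$, where
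$\varepsilon,e_0,\ldots,e_J$ are standard normal and independent of each other and of $Z$.
Suppose that $\beta_d\neq0$, $\sigma_d>0$, and consecutive levels have different triples
$(\alpha_d,\beta_d,\sigma_d)$. Then Assumptions~\ref{asm:iv}, \ref{asm:rank}(a)
and~\ref{asm:rank}(b) hold, however small $\Omega$ is. Theorem~\ref{thm:main} identifies the
interior effects under any error of full rank that satisfies Assumption~\ref{asm:error}. If
the error is also non-differential and $(\beta_d,\sigma_d)$ does not depend on $d$, then
$L_j=U_j$ for $j=1,J$, so $M$ and all $J$ effects are identified. This last conclusion uses
the tails of the outcome.
\end{example}

\begin{example}\label{eg:four}
Keep the outcomes of Example~\ref{eg:normal}, but let $D\geq j$ if and only if
$Z_1+Z_2^{\,j}+\varepsilon\geq\kappa_j$, where $0<Z_2<1$. Given $D=d$ and $Y=y$, let $D'$
be binomial with three trials and a success probability that depends on $(d,y)$ and is
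strictly increasing in $d$. Then Assumptions~\ref{asm:iv}--\ref{asm:rank}
and~\ref{asm:unique}(b) hold for every $J\geq3$. With twenty treatment levels, for instance,
one outcome-dependent report on a four-point scale identifies the seventeen interior effects.
\end{example}

\section{Discussion}

\subsection{Further comments on the assumptions}

With two instruments, Assumption~\ref{asm:iv}(b) requires the units at a given threshold to
trade off the instruments in the same way. This is a substantive restriction
\citep{mogstad2021}, and it is the source of the additive form \eqref{eq:f}.
Assumption~\ref{asm:rank}(b) fails for an unconfounded treatment, so Theorem~\ref{thm:main}
complements the result of \citet{hu2008} and does not contain it. We do not claim that the
rank conditions are necessary.

\subsection{Further comments on other measurement errors and on estimation}

Our results require $Z$ to be measured exactly. Averaging \eqref{eq:f} over errors in $Z$
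need not preserve its additive form, so our argument gives no analogue of the invariance to
instrument errors in the binary model. The results also exclude a direct dependence of the
report on $Z$. Finally, they concern identification only. The proofs use derivatives of
conditional densities, and we leave rates of estimation and confidence intervals open.

\newpage
\setcounter{section}{0}
\setcounter{equation}{0}
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\theequation}{S\arabic{equation}}
\renewcommand{\thelemma}{S\arabic{lemma}}

\begin{center}
\LARGE\bf Supplementary Material
\end{center}

\S\S\ref{sup:main}--\ref{sup:one} prove Theorems~\ref{thm:main}--\ref{thm:one} in order, and
\S\ref{sup:examples} verifies the examples.

\section{Proof of Theorem~\ref{thm:main}}\label{sup:main}

\subsection{Two lemmas}

The first lemma is the bound of \citet{bol1932}, stated for Taylor coefficients. We include
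the standard proof.

\begin{lemma}\label{lem:bol}
Let $n\geq1$, and let $u_0,\ldots,u_n$ be smooth near $z_0$, with pairwise non-parallel
gradients at $z_0$. Let $1\leq N\leq\infty$. Consider arrays $(h_i^{(k)})$, with
$0\leq i\leq n$ and integers $1\leq k\leq N$, regarded as the derivatives of functions $h_i$
at $u_i(z_0)$. Let $\cE$ be the vector space of arrays for which all partial derivatives of
$\sum_ih_i(u_i)$ at $z_0$ of orders $1$ to $N$, computed by the chain rule, are zero. Then
$\dim\cE\leq n(n-1)/2$.
\end{lemma}

\begin{proof}
Let $\cE_k\subset\cE$ consist of the arrays whose entries of order less than $k$ vanish. On
$\cE_k$, the Taylor term of degree $k$ gives
\begin{equation}\label{eq:powers}
\sum_{i=0}^n h_i^{(k)}\{\nabla u_i(z_0)^{\top}x\}^k=0\qquad(x\in\mathbb{R}^m).
\end{equation}
Restrict $x$ to a generic plane. In suitable coordinates, the $n+1$ linear forms become
nonzero multiples of $x_1+c_ix_2$ with distinct $c_i$. By the Vandermonde determinant, their
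$k$th powers span a space of dimension $\min(k+1,n+1)$. The solutions of \eqref{eq:powers}
therefore form a space of dimension at most $\max(n-k,0)$, which bounds
$\dim(\cE_k/\cE_{k+1})$. The spaces $\cE_k$ decrease from $\cE_1=\cE$ and have intersection
$\{0\}$. Summing over $k\geq1$ proves the lemma.
\end{proof}

Consider finitely many smooth functions with nowhere vanishing gradients. Call an open ball
$B$ regular for them if, for each pair, either their gradients are non-parallel throughout
$B$, or each is a smooth function of the other on $B$. Every nonempty open set contains a
regular ball. To see this, treat the pairs in turn. If the gradients are non-parallel at some
point, shrink to a ball around it. Otherwise, take one function as the first of a set of
local coordinates; the other then depends only on that coordinate, with nonzero derivative.
Both properties pass to smaller balls.

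Suppose that $B$ is regular for $p_j,u_1,\ldots,u_n$, and that each $\nabla u_i$ is
non-parallel to $\nabla p_j$ on $B$. Define the following space of functions on the interval
$p_j(B)$:
\begin{equation}\label{eq:H}
\cH=\Big\{\mathrm{d}h/\mathrm{d}v:\ h(p_j)=\sum_{i=1}^nh_i(u_i)\text{ on }B
\text{ for some smooth }h,h_1,\ldots,h_n\Big\}.
\end{equation}
Deleting a $u_i$ that is a function of another one does not change $\cH$. We may thus assume
that all the gradients are pairwise non-parallel on $B$.

\begin{lemma}\label{lem:avoid}
Under Assumption~\ref{asm:rank}(b), for almost every $y$ there is no
$(\alpha,\beta)\neq(0,0)$ with
$\alpha g_j^+(y\mid\cdot)+\beta g_j^-(y\mid\cdot)\in\cH$.
\end{lemma}

\begin{proof}
Take an integer $N>n(n-1)/2$. By Lemma~\ref{lem:bol}, at each point of $p_j(B)$ the vectors
of derivatives of orders $0,\ldots,N-1$ of the elements of $\cH$ span a space of dimension
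less than $N$. Hence any $\psi_1,\ldots,\psi_N\in\cH$ have an identically zero Wronskian.

They are then linearly dependent on some open subinterval. Indeed, take the least $k$ such
that the Wronskian of $\psi_1,\ldots,\psi_k$ is identically zero. If $k=1$, then
$\psi_1=0$. Otherwise, take an interval on which the Wronskian of $\psi_1,\ldots,\psi_{k-1}$
is nowhere zero. There, $\psi_k$ solves the linear differential equation of order $k-1$ that
has these functions as a fundamental system.

Suppose that the set of $y$ violating the lemma is not null. By Fubini's theorem, we can
choose $y_1,\ldots,y_N$ from it successively so that $(y_1,\ldots,y_N)$ avoids the null set
in Assumption~\ref{asm:rank}(b). The corresponding $N$ elements of $\cH$ are linearly
independent on every open subinterval, a contradiction.
\end{proof}

\subsection{Proof of the theorem}

Take an equivalent model. By Fubini's theorem and continuity in $z$, we have
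$f(y\mid z)=\tilde f(y\mid z)$ for almost every $y$ and all $z$. By \eqref{eq:f},
\begin{equation}\label{eq:equal}
\sum_{j=1}^JF_j\{y,p_j(z)\}-\sum_{k=1}^{\tilde J}\tilde F_k\{y,\tilde p_k(z)\}
\quad\text{does not depend on }z.
\end{equation}
Write $\cP_j(y)=\operatorname{span}\{M_{j-1}(y),M_j(y)\}$, and define $\tilde\cP_k(y)$
similarly. Let $B\subset\Omega$ be any regular ball for all the $p_j$ and $\tilde p_k$. By
Assumption~\ref{asm:rank}(a), the $\nabla p_j$ are pairwise non-parallel on $B$. Write
$k\sim j$ if $\tilde p_k$ is a function of $p_j$ on $B$. Each $k$ is related to at most one
$j$.

First, we identify the planes. Fix $j$, and form $\cH$ from the functions $p_i$ with
$i\neq j$ and $\tilde p_k$ with $k\not\sim j$. This space does not depend on $y$. Take $y$
outside the null set of Lemma~\ref{lem:avoid}, and let $a\in\mathbb{R}^{K+1}$ be orthogonal
to $\tilde\cP_k(y)$ for every $k\sim j$. Multiplying \eqref{eq:equal} by $a^\top$ removes
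the terms with $k\sim j$, and shows that
\[
\{a^\top M_j(y)\}\,g_j^+(y\mid\cdot)-\{a^\top M_{j-1}(y)\}\,g_j^-(y\mid\cdot)\in\cH .
\]
By Lemma~\ref{lem:avoid}, $a$ is orthogonal to $\cP_j(y)$. Therefore
\begin{equation}\label{eq:planes}
\cP_j(y)\subset\sum_{k\sim j}\tilde\cP_k(y).
\end{equation}
In particular, every $j$ has some $k\sim j$, so $\tilde J\geq J$. If the equivalent model
satisfies Assumption~\ref{asm:rank}, exchanging the two models gives $\tilde J=J$.

From now on, $\tilde J=J$. Each $j$ then has exactly one $k=\sigma(j)$ with $k\sim j$, and
$\sigma$ is a permutation. Since $\cP_j(y)$ has dimension two, \eqref{eq:planes} gives
$\tilde\cP_{\sigma(j)}(y)=\cP_j(y)$.

Second, we identify the order and the columns. We suppress $y$. By
Assumption~\ref{asm:rank}(c),
\[
\cP_i\cap\cP_j=\{0\}\quad(|i-j|\geq2),\qquad
\cP_j\cap\cP_{j+1}=\operatorname{span}(M_j).
\]
For $0<k<J$, the nonzero vector $\tilde M_k$ lies in $\tilde\cP_k\cap\tilde\cP_{k+1}$. Thus
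$\sigma^{-1}$ sends consecutive integers to adjacent integers, so it is the identity or the
reversal $j\mapsto J+1-j$. Proportional probability vectors are equal. Under the reversal we
would therefore have $\tilde M_1=M_{J-1}$ and $\tilde M_{J-1}=M_1$. Because $J\geq3$, the two
models could not both satisfy Assumption~\ref{asm:error}(b). Hence $\sigma$ is the identity
on every regular ball, and $\tilde M_d=M_d$ for $0<d<J$.

The probability vectors in $\cP_1$ lie on one line, which contains $M_0$, $\tilde M_0$ and
$M_1$. Both $M_0$ and $\tilde M_0$ give the report a smaller mean than $M_1$ does, so they
lie on the same side of $M_1$. The same reasoning applies at the top. Thus
\begin{equation}\label{eq:ts}
M_0=t\tilde M_0+(1-t)M_1,\qquad M_J=s\tilde M_J+(1-s)M_{J-1}
\end{equation}
for some $t=t(y)>0$ and $s=s(y)>0$. This proves (a).

Third, we identify the terms of \eqref{eq:f} up to constants. Let
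$C_j(z)=F_j\{y,p_j(z)\}-\tilde F_j\{y,\tilde p_j(z)\}$. On $B$, this is a smooth function of
$p_j$ with values in $\cP_j$, and $\sum_jC_j$ is constant. Under
Assumption~\ref{asm:unique}(b), every coordinate of every $C_j$ is constant on $B$. Under
Assumption~\ref{asm:unique}(a), write $C_j=a_j(p_j)M_j+b_j(p_j)M_{j-1}$. Comparing the
coefficients of the columns of $M$ shows that
\[
b_1(p_1),\qquad a_d(p_d)+b_{d+1}(p_{d+1})\quad(0<d<J),\qquad a_J(p_J)
\]
are constant. Since $\nabla p_d$ and $\nabla p_{d+1}$ are non-parallel, differentiation shows
that each summand is constant. In both cases $C_j$ has zero derivative on $B$. Countably many
regular balls have a dense union, $C_j$ is smooth, and $\Omega$ is connected. Hence $C_j$ is
constant on $\Omega$ for almost every $y$.

Finally, we identify the effects. Let
$\Delta_j^\pm(y)=G_j^\pm\{y,p_j(z')\}-G_j^\pm\{y,p_j(z)\}$. These functions integrate to
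$\pi_j$. If $\pi_j\neq0$, then $\Delta_j^+/\pi_j$ and $\Delta_j^-/\pi_j$ are the densities of
$Y_j$ and $Y_{j-1}$ among the compliers; otherwise both functions vanish. The equality
$C_j(z')=C_j(z)$ reads
\begin{equation}\label{eq:increments}
M_j\Delta_j^+-M_{j-1}\Delta_j^-=\tilde M_j\tilde\Delta_j^+-\tilde M_{j-1}\tilde\Delta_j^- .
\end{equation}
At an interior threshold, the columns on the two sides agree and are linearly independent.
So $\tilde\Delta_j^\pm=\Delta_j^\pm$, which gives the claims for that threshold. At any
threshold, summing the coordinates of \eqref{eq:increments} identifies
$\Delta_j^+-\Delta_j^-$, and hence $\pi_j\tau_j=\int y(\Delta_j^+-\Delta_j^-)\dmu$. At the
outer thresholds, \eqref{eq:ts} and \eqref{eq:increments} give
$\tilde\Delta_1^-=t\Delta_1^-$ and $\tilde\Delta_J^+=s\Delta_J^+$. Integrating shows that
$\tilde\pi_1$ and $\tilde\pi_J$ have the signs of $\pi_1$ and $\pi_J$. This proves (b).
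\hfill$\square$

\section{Proof of Theorem~\ref{thm:bounds}}\label{sup:bounds}

Sharpness requires a joint distribution under which the events $\{V_j\leq p_j(z)\}$ are
nested for all $z$. The next lemma provides one.

\begin{lemma}\label{lem:construct}
Let $p_j:\Omega\to(0,1)$ be smooth with nowhere vanishing gradients, and let $\rho_0$ be a
probability density. For $v\in I_j$, let $G_j^\pm(y,v)$ be non-negative, smooth and
non-decreasing in $v$, with $\int G_j^\pm(y,v)\dmu=v$. Suppose that $\rho_0$ and all
$\sup_vG_j^\pm(\cdot,v)$ have finite first absolute moments. If the functions $q_d$ defined
by \eqref{eq:q} are non-negative, then they arise from a distribution satisfying
Assumption~\ref{asm:iv} with these $p_j$ and $G_j^\pm$.
\end{lemma}

\begin{proof}
By monotone convergence, $\sup_vG_d^+(\cdot,v)$ has integral at most one. For $d\geq1$,
choose a probability density $\rho_d$ that dominates it and has a finite mean. Since
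$q_d\geq0$, we also have $G_{d+1}^-\leq\rho_d$ on $I_{d+1}$ for $0\leq d<J$.

Extend $G_d^+$ and $G_{d+1}^-$ to $v\in[0,1]$ by taking limits at the ends of their
intervals, and then interpolating linearly to $0$ at $v=0$ and to $\rho_d$ at $v=1$. If an
end of an interval is $0$ or $1$, the limit already has the required value almost
everywhere, because it lies between $0$ and $\rho_d$ and has integral $0$ or $1$. The
extensions still integrate to $v$. Each therefore defines a joint distribution of $Y_d$ and
a uniform variable.

For $0<d<J$, generate $V_d$ and $V_{d+1}$ given $Y_d=y$ by applying the quantile functions
of $G_d^+(y,\cdot)/\rho_d(y)$ and $G_{d+1}^-(y,\cdot)/\rho_d(y)$ to the same uniform
variable. Because $q_d\geq0$, the event $V_{d+1}\leq p_{d+1}(z)$ implies $V_d\leq p_d(z)$
for every $z$. The blocks
\[
(Y_0,V_1),\ (V_1,Y_1,V_2),\ \ldots,\ (V_{J-1},Y_{J-1},V_J),\ (V_J,Y_J)
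\]
have matching uniform marginals, so we can join them as a Markov chain. Take $Z$ independent
of the chain, and set $D_z=\sum_j1\{V_j\leq p_j(z)\}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bounds}]
First, we show that the bounds hold. Write $r=r_1$. Because $J\geq3$, comparing coordinates
in \eqref{eq:f} gives
\begin{equation}\label{eq:star}
q_0^*=rq_0,\qquad q_0^*+q_1^*=q_0+q_1 .
\end{equation}
These integrate to $r(1-p_1)$ and $1-p_2$. Hence $\pi_1^*=r\pi_1$, $\tau_1=r\tau_1^*$,
$\partial p_1=1/r$ and $\partial p_2=0$. Differentiating \eqref{eq:q}, with $g_1^\pm$
evaluated at $v=p_1(z)$, gives
\begin{equation}\label{eq:deriv}
-\partial q_0^*=g_1^-,\qquad \partial(q_0^*+q_1^*)=(g_1^+-g_1^-)/r .
\end{equation}
The conditions $q_1\geq0$ and $g_1^+\geq0$ therefore read
\begin{equation}\label{eq:ineq}
q_0^*+q_1^*-q_0^*/r\geq0,\qquad -\partial q_0^*+r\,\partial(q_0^*+q_1^*)\geq0 .
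\end{equation}
Together with $r\leq1$, these are equivalent to $L_1\leq r\leq U_1$. By
Theorem~\ref{thm:main}(a), an equivalent non-differential model with $\tilde J=J$ has the
same basis and hence the same $q_d^*$. The same calculation applies to it, so
$\tilde r_1\in[L_1,U_1]$. Also $L_1>0$, because $\int q_0^*\dmu>0$.

Second, we show that any $\tilde r\in[L_1,U_1]$ is attained. Let $t=r/\tilde r$,
$\phi(v)=1-t(1-v)$ and $\tilde p_1=\phi(p_1)$. The first inequality of \eqref{eq:ineq} at
$\tilde r$ says that
\begin{equation}\label{eq:newq}
q_1+(1-t)q_0\geq0 .
\end{equation}
Integrating gives $\tilde p_1\geq p_2$, so $\tilde p_1$ takes values in $(0,1)$. For
$v\in I_1$, let $H(y,v)=\rho_0(y)-G_1^-(y,v)$. The function $tH$ is non-negative and
non-increasing in $v$, with integral $1-\phi(v)<1$. Choose a probability density
$\tilde\rho_0\geq\sup_vtH(\cdot,v)$ with a finite mean, and set
\[
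\tilde G_1^-\{y,\phi(v)\}=\tilde\rho_0(y)-tH(y,v),\qquad
\tilde G_1^+\{y,\phi(v)\}=G_1^+(y,v)+(1-t)H(y,v).
\]
Leave the other thresholds unchanged.

Both new functions are smooth and integrate to $\phi(v)$. The first is non-negative and
non-decreasing. The second is at least $G_2^-\{y,p_2(z)\}\geq0$ at $v=p_1(z)$, by
\eqref{eq:newq}. By \eqref{eq:deriv}, its derivative in $v$ is
\[
g_1^+-(1-t)g_1^-=t\{-\partial q_0^*+\tilde r\,\partial(q_0^*+q_1^*)\}\geq0 .
\]
This holds on a dense subset of $I_1$, and hence on all of $I_1$ by continuity. Formula
\eqref{eq:q} now gives $\tilde q_0=tq_0$, $\tilde q_1=q_1+(1-t)q_0$, and $\tilde q_d=q_d$ for
$d\geq2$. These are non-negative, so Lemma~\ref{lem:construct} applies.

Set $\tilde M_0=\tilde rM_0^*+(1-\tilde r)M_1$, and keep the other columns. This is a
probability vector, Assumption~\ref{asm:error} holds, and
$\tilde M_0\tilde q_0+M_1\tilde q_1=M_0q_0+M_1q_1$. The new model is thus equivalent to the
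true one, and its parameters are $(\tilde r,r_J)$.

Third, replacing $(D,D',V_j,p_j)$ by $(J-D,K-D',1-V_{J+1-j},1-p_{J+1-j})$ exchanges the two
ends and gives the corresponding statements for $r_J$. The construction in the second step
uses only full rank and Assumption~\ref{asm:rank}(a), and it preserves both. We can therefore
apply it at the two ends in succession, which attains every point of the rectangle.
\end{proof}

\section{Proof of Theorem~\ref{thm:binary}}\label{sup:binary}

We use the following facts about semi-algebraic sets \citep{bochnak1998}. A projection of
such a set is semi-algebraic and has no larger dimension. If all fibres of a projection to
$\mathbb{R}^a$ have dimension at most $b$, then the set has dimension at most $a+b$. A
semi-algebraic subset of $\mathbb{R}^a$ of dimension less than $a$ is Lebesgue null.

First, we construct $\Theta_j$. Fix $1\leq n\leq2J-1$ and a point $z_0\in\Omega$ with
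rational coordinates. For $c\in\mathbb{R}^{n\times J}$, let $u_0=p_j$ and
$u_i=\sum_lc_{il}p_l$. Let $X$ be the set of $(c,\alpha,\beta,\gamma,\theta_j)$ with the
following properties:
\begin{itemize}
\item $(\alpha,\beta)\neq(0,0)$, and the gradients of $u_0,\ldots,u_n$ are pairwise
non-parallel at $z_0$;
\item the derivatives of orders $0,\ldots,N-1$ of
$\alpha g_j^+(1\mid\cdot)+\beta g_j^-(1\mid\cdot)+\gamma$ at $p_j(z_0)$ equal
$(h_0^{(1)},\ldots,h_0^{(N)})$ for some array in the space $\cE$ of Lemma~\ref{lem:bol}.
\end{itemize}
The equations defining $\cE$ are polynomial in $c$ and the array, so $X$ is semi-algebraic.

For fixed $(c,\alpha,\beta,\gamma)$, the map from $\theta_j$ to those $N$ derivatives is
affine and onto $\mathbb{R}^N$, by \eqref{eq:poly}. By Lemma~\ref{lem:bol}, the fibre of $X$
has dimension at most $N+n(n-1)/2$. Hence
\[
\dim X\leq nJ+3+N+n(n-1)/2\leq N+4J^2-4J+4<2N .
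\]
The projection of $X$ on $\theta_j$ is therefore null. Let $\Theta_j$ be the countable union
of these projections over $n$ and $z_0$.

Every ball contains a rational point, and adding constants to the $u_i$ does not change
$\cH$. Thus $\theta_j\notin\Theta_j$ implies the following substitute for
Lemma~\ref{lem:avoid}. If $\cH$ in \eqref{eq:H} is formed from at most $2J-1$ affine
combinations of $p_1,\ldots,p_J$, then
\begin{equation}\label{eq:generic}
\alpha g_j^+(1\mid\cdot)+\beta g_j^-(1\mid\cdot)+\gamma\in\cH
\quad\Longrightarrow\quad\alpha=\beta=0 .
\end{equation}

Second, we show that affine combinations suffice. Suppose that $\sum_da_dq_d(1\mid z)=0$ for
all $z$. By \eqref{eq:q}, the sum $\sum_j\{a_jG_j^+(1,p_j)-a_{j-1}G_j^-(1,p_j)\}$ is
constant. Applying \eqref{eq:generic} on a regular ball gives $a_j=a_{j-1}=0$ for every $j$.
So the vectors $q(1\mid z)=(q_0,\ldots,q_J)^\top$ span $\mathbb{R}^{J+1}$, and the vectors
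$f(1\mid z)$ span the column space of $M$.

The matrix $\tilde M$ of an equivalent non-differential model must then have rank at least
$J+1$, so $\tilde J\geq J$. If $\tilde J=J$, then $\tilde M$ has a left inverse, and
$\tilde q=Aq$ for a constant matrix $A$. Summing over $y$ shows that every $\tilde p_k$ is an
affine combination of $p_1,\ldots,p_J$.

We can now carry out the first step of the proof of Theorem~\ref{thm:main} at $y=1$, using
\eqref{eq:generic} in place of Lemma~\ref{lem:avoid}. The planes do not depend on $y$, so
\eqref{eq:planes} also holds at $y=0$. The remaining steps, and the proof of
Theorem~\ref{thm:bounds}, make no further use of Assumption~\ref{asm:rank}(b).

Finally, consider $Y'$. Pass each $Y_d$ through the outcome misclassification using
independent noise. This gives a model for $(Z,D',Y')$ with the same $p_j$ and $M$. Its outcome
regressions are $\pr(Y'=1\mid Y=0)+r_Yg_j^\pm(1\mid v)$, so its effects are $r_Y\tau_j$. These
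regressions also satisfy \eqref{eq:generic}, because $r_Y\neq0$ and $\gamma$ is arbitrary.
\hfill$\square$

\section{Proof of Theorem~\ref{thm:one}}\label{sup:one}

Write $a_j(y,z)=G_j^+\{y,p_j(z)\}$ and $b_j(y,z)=G_j^-\{y,p_j(z)\}$. Since
$p_j\geq\int q_J\dmu$, these functions and their derivatives in $z$ lie between two positive
constants. Let $\tilde q=Aq$ and $\tilde p_j=\sum_{d\geq j}\int\tilde q_d\dmu$. Each
$\tilde p_j$ is an affine combination of $p_1,\ldots,p_J$, and
$\sum_d\int\tilde q_d\dmu=1$. As $A$ tends to the identity, $\tilde q$ and $\tilde p_j$
converge uniformly to $q$ and $p_j$, together with their first derivatives in $z$.

For $A$ close to the identity, it follows that all $\tilde q_d$ are positive, $\tilde q_0$
decreases in $z$, and each $\tilde p_j$ has values in $(0,1)$ and a positive derivative.
Choose a probability density $\tilde\rho_0\geq\sup_z\tilde q_0(\cdot\mid z)$, and set
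\[
\tilde b_1=\tilde\rho_0-\tilde q_0,\qquad
\tilde b_j=b_j+\tilde p_j-p_j\quad(2\leq j\leq J),\qquad
\tilde a_j=\tilde q_j+\tilde b_{j+1}\quad(1\leq j\leq J),
\]
with $\tilde b_{J+1}=0$. Because $\mu$ is a probability measure, $\tilde a_j$ and
$\tilde b_j$ integrate to $\tilde p_j$. For $A$ close enough to the identity, they are
non-negative and increasing in $z$. Since $\tilde p_j$ has a smooth inverse, they define
functions $\tilde G_j^\pm$ to which Lemma~\ref{lem:construct} applies. For such $A$, the
matrix $\tilde M=MA^{-1}$ has positive entries and unit column sums, and it satisfies
Assumption~\ref{asm:error}(b). The model is equivalent because $\tilde M\tilde q=Mq$. Since
$M$ has full rank, a suitable $A$ changes any given column.

For the effects, keep $M$, the $p_j$ and $\rho_0$ fixed, and take $0<d<J$. Add
$\eta z(y-\int w\,\mu(\mathrm{d}w))$ to both $a_d$ and $b_{d+1}$. This leaves $q$ and all the
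integrals unchanged, and Lemma~\ref{lem:construct} applies for small $\eta\neq0$. The product
$\pi_d\tau_d$ changes by $\eta(z'-z)$ times the variance of $\mu$, and $\pi_{d+1}\tau_{d+1}$
changes by the opposite amount. Every threshold is $d$ or $d+1$ for some such $d$.
\hfill$\square$

\section{More details for \S\ref{sec:examples}}\label{sup:examples}

\subsection{Example~\ref{eg:normal}}

Let $\mu$ be Lebesgue measure and $\Phi$ the standard normal distribution function. We have
$V_j=\Phi(-\varepsilon)$ and $p_j(z)=\Phi\{(z_1-\kappa_j)/z_2\}$. The gradient of $p_j$ is a
nonzero multiple of $(z_2,\kappa_j-z_1)$, which gives Assumption~\ref{asm:rank}(a).

As a function of $x$, the density of $Y_d$ at $y$ given $\varepsilon=x$ is proportional to a
normal density with mean $(y-\alpha_d)/\beta_d$ and standard deviation $\sigma_d/|\beta_d|$.
For $d\in\{j-1,j\}$ and almost every $(y_1,\ldots,y_n)$, the resulting $2n$ normal densities
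are distinct, because the two triples differ. Distinct normal densities are linearly
independent on the real line, since one of them dominates all the others as $x\to\infty$. By
analyticity they are linearly independent on every interval. This gives
Assumption~\ref{asm:rank}(b).

Now let $(\beta_d,\sigma_d)=(\beta,\sigma)$. Both $q_0$ and $q_1$ are mixtures of normal
densities in $y$ with variance $\sigma^2$. The means range over a half-line for $q_0$ and over
a bounded interval for $q_1$. Thus $q_1/q_0\to0$ in one tail, and \eqref{eq:star} gives
$L_1=r_1$. Since $\alpha_0\neq\alpha_1$, the ratio $g_1^+/g_1^-$ also tends to zero in one
tail, and \eqref{eq:deriv} gives $U_1=r_1$. The top threshold is symmetric.

\subsection{Example~\ref{eg:four}}

The cut points $\kappa_j-z_1-z_2^j$ increase with $j$, so the treatment is well defined. We
have $p_j=\Phi(u_j-\kappa_j)$ with $u_j=z_1+z_2^j$. The gradients $(1,jz_2^{j-1})$ are
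pairwise non-parallel except at finitely many values of $z_2$. Assumption~\ref{asm:rank}(b)
follows as above, and Assumption~\ref{asm:rank}(c) follows from the Vandermonde determinant.

For Assumption~\ref{asm:unique}(b), we use the eigenvector method of \citet{marin2006}. Fix a
point $z_0$ at which the gradients are pairwise non-parallel. Let $\cE$ be the space of
Lemma~\ref{lem:bol} for $u_1,\ldots,u_J$ with $N=\infty$; it is finite-dimensional.
Differentiating a formal relation $\sum_jh_j(u_j)=\text{constant}$ in $z_1$ gives another
such relation. The shift $(h_j^{(k)})\mapsto(h_j^{(k+1)})$ therefore maps $\cE$ into itself.

If $\cE\neq\{0\}$, this shift has a complex eigenvector with some eigenvalue $\lambda$. For
this eigenvector, the first derivative of $h_j$ is the Taylor series of $c_je^{\lambda v}$,
where the $c_j$ are not all zero. Differentiating the relation in $z_2$ and using analyticity
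gives
\[
\sum_{j=1}^J c_j\,j\,z_2^{j-1}\exp(\lambda z_2^j)=0\qquad(z_2\in\mathbb{R}).
\]
If $c_j\neq0$, the $j$th term vanishes to order exactly $j-1$ at $z_2=0$. So all the $c_j$
are zero, a contradiction. Hence $\cE=\{0\}$. In any smooth additive relation on a ball, every
term therefore has zero gradient on a dense subset, and so is constant.

\end{document}
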